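\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\db}{d^{\mathsf b}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Cclip}{C^{\star}_{\mathsf{clipped}}}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\hV}{\widehat V}
\newcommand{\hl}{\widehat\ell}
\newcommand{\hT}{\widehat{\mathcal T}}

\title{Instance-Wise Minimax Rates for Offline Reinforcement Learning\\ at Every Sample Size}
\author{Claude}
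\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2024} determined the worst-case sample complexity of tabular offline
reinforcement learning up to a logarithmic factor. We refine their theorem to a
characterization that holds for each optimal policy separately. Fix the transitions,
rewards and data coverage of the optimal policy in a Markov decision process with $S$
states and $A$ actions, and leave the other actions arbitrary. Let $\Phi(\kappa)$ be the
largest value this policy can lose when each of its transition rows moves by a squared
Hellinger distance of $\kappa$ divided by the row's expected sample count. We give one
algorithm whose suboptimality is $O(\Phi(\log(SA/\delta)))$ with probability $1-\delta$.
Conversely, for every such instance whose coverage leaves room for $A$ equally sampled
actions, every estimator suffers $\Omega(\Phi(\log A))$. Both bounds hold for all sample
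sizes and have no lower-order terms. They agree up to a constant when $S$ is polynomial
in $A$. For finite-horizon problems with independent transitions, the minimax risk of the
instance is $\Theta(\Phi(\log A))$ for all $S$, and $\log(SA)/\log A$ is the exact order
of the price of not knowing the instance. Our bound implies the discounted theorem of
\citet{li2024}. It also shows that if only the $\nu$-th moment norm $C_\nu$ of the density
ratio is bounded, the sample complexity is
$\widetilde\Theta\big(SC_\nu(1-\gamma)^{-3-1/\nu}\varepsilon^{-2}\big)$.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy must be chosen from a fixed batch of
transitions. Pessimistic algorithms succeed as soon as the batch covers one optimal policy,
however poorly it covers the rest of the Markov decision process (MDP)
\citep{jin2021,rashidinejad2021}. Their guarantees are \emph{single-policy} guarantees:
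they involve only the dynamics, rewards and coverage of that policy. This paper identifies
the best guarantee of this kind.

\subsection{Challenges: scarce data and interacting mistakes}

A worst-case lower bound needs one convenient family of MDPs. A bound for each instance
must handle whatever dynamics it is given, which causes two difficulties.
\begin{itemize}
\item \emph{Scarce data.} Some states of the optimal policy may have few samples or none.
The error is then not linear in the sampling noise, and variances do not describe it.
\item \emph{Interacting mistakes.} A wrong action at one state changes how often the other
states are visited. The loss is therefore not a sum of fixed per-state losses, as Assouad's
method would require.
\end{itemize}

\subsection{Inadequacy of prior works}

\paragraph{Worst-case theory.}
For $\gamma$-discounted MDPs, \citet[Theorem 1]{li2024} showed that a pessimistic value
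iteration, VI-LCB, finds an $\varepsilon$-optimal policy from
\begin{equation}\label{eq:li}
N\gtrsim \frac{S\Cclip}{(1-\gamma)^3\varepsilon^2}\log\frac{NS}{(1-\gamma)\delta}
\end{equation}
samples, for every $\varepsilon\le\frac1{1-\gamma}$. Here $\Cclip$ is a clipped maximum of
the density ratio between the optimal policy and the data. They also proved a lower bound
that matches up to the logarithm; see \citet{chen2026} for a recent account. This rate is
tight for a specially built family. On other instances it can be very loose, and it is
infinite if a single rarely visited state is uncovered.

\paragraph{Instance-dependent theory.}
For horizon $H$ and $K$ episodes, \citet{yin2021} bounded the error by a sum of one-step
standard deviations plus a remainder $\widetilde O(H^3/(Kd_{\min}))$, where $d_{\min}$ is
the least positive coverage probability. Their local lower bound requires large $K$ and is
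smaller than that sum by a factor $\sqrt{H/d_{\min}}$. \citet{li2024} obtained the same sum
with a remainder of order $K^{-3/4}$. At a finite sample size the sum can be wrong in either
direction. It vanishes for deterministic dynamics, where the risk is positive. For a success
of probability $p\ll1/n$ sampled $n$ times it is of order $\sqrt{p/n}$, although at most $p$
can be lost. This leaves the following question.
\begin{quote}\em
Which quantity governs the risk of a given optimal policy at every sample size, and can one
algorithm attain it?
\end{quote}

\subsection{Main contributions}

The answer is a Hellinger modulus $\Phi$ (Definition~\ref{def:phi}). Up to a universal
constant it can be evaluated by one linear system (Proposition~\ref{prop:phi}).
\begin{itemize}
\item For discounted MDPs, one algorithm has suboptimality $O(\Phi(\log(SA/\delta)))$
(Theorem~\ref{thm:upper}). This implies \eqref{eq:li} and improves its coverage, horizon
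and logarithmic factors (Corollary~\ref{cor:upper}).
\item The lower bound $\Omega(\Phi(\log A))$ holds for arbitrary dynamics, rewards and sample
size, under the coverage condition \eqref{eq:room} (Theorem~\ref{thm:lower}).
\item For finite-horizon MDPs, this lower bound is the minimax risk of the instance up to
universal constants (Theorem~\ref{thm:acyclic}). The factor $\log(SA)/\log A$ lost by our
algorithm is unavoidable for an estimator that does not know the instance
(Theorem~\ref{thm:adapt}).
\item Replacing a bounded density ratio by a bounded $\nu$-th moment costs a factor
$(1-\gamma)^{-1/\nu}$, and this is tight (Corollaries~\ref{cor:upper} and~\ref{cor:lower}).
\end{itemize}

\begin{table}[h]\centering\small
\begin{tabular}{llll}\toprule
result & upper bound & remainder & lower bound holds for\\\midrule
\citet{li2024}, discounted & worst case & none & one hard family\\
\citet{yin2021}, episodic & variance sum & $H^3/(Kd_{\min})$ &
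 each instance, large $K$, gap $\sqrt{H/d_{\min}}$\\
\citet{li2024}, episodic & variance sum & $(H^3SC^\star/K)^{3/4}$ & one hard family\\
this paper & $\Phi(\log(SA/\delta))$ & none &
 each instance obeying \eqref{eq:room}, all $N$\\\bottomrule
\end{tabular}
\caption{Comparison with prior results. Logarithms in the remainders are omitted, and
$C^\star$ is the maximum density ratio. The lower bound of \citet{yin2021} concerns a
two-point local risk; ours concerns Definition~\ref{def:risk}.}
\end{table}

\subsection{Notation}

Distributions are row vectors, functions are column vectors, and vector inequalities are
entrywise. We write $e_s$ for the point mass at $s$, $|q|$ for the total mass of $q$, and
$V(\rho)$ for $\rho V$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal
constants only.

\section{Algorithm and theory: discounted infinite-horizon MDPs}

\subsection{Models and assumptions}

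\paragraph{MDP and data.}
We use the model of \citet{li2024}. The MDP has a state space $\cS$ of size $S$, $A\ge2$
actions, unknown transition rows $P_{s,a}$, known rewards $r(s,a)\in[0,1]$ and discount
factor $\gamma\in(0,1)$. The data are $N\geq1$ independent triples $(s_i,a_i,s_i')$ with
$(s_i,a_i)\sim\db$ and $s_i'\sim P_{s_i,a_i}$. We call an MDP together with $\db$ a
\emph{problem}. An estimator returns a stationary, possibly randomized, policy $\hpi$. Its
\emph{loss} at an initial distribution $\rho$ is $V^\star(\rho)-V^{\hpi}(\rho)$.

\paragraph{The chain of a policy.}
The \emph{chain} $\cC=(p,r,\mu)$ of a deterministic policy $\pi$ is given by
\[
p_s=P_{s,\pi(s)},\qquad r_s=r(s,\pi(s)),\qquad \mu_s=\db(s,\pi(s)).
\]
Put $n_s=N\mu_s$. For a substochastic matrix $q$ let $V^q=(I-\gamma q)^{-1}r$. Then $V=V^p$
is the value of $\pi$, and $d=(1-\gamma)\rho(I-\gamma p)^{-1}$ is its occupancy distribution.

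For a distribution $p$, a radius $\alpha\in[0,\infty]$ and a vector $W\ge0$, define
\[
\cB(p,\alpha)=\Big\{q\ge0:\ q\ll p,\ |q|\le1,\ \sum_x\sqrt{p(x)q(x)}\ge1-\alpha\Big\},
\qquad \ell(p,\alpha;W)=\min_{q\in\cB(p,\alpha)}qW.
\]
The set $\cB(p,\alpha)$ is a compact convex Hellinger ball in which missing mass means
termination. It contains $0$ when $\alpha\ge1$.

\begin{definition}[Modulus]\label{def:phi}
For $\kappa>0$, a matrix $q$ is \emph{$\kappa$-admissible} if $q_s\in\cB(p_s,\kappa/n_s)$
for all $s$, where $\kappa/0=\infty$. The modulus of the chain is
\[
\Phi(\kappa)=V(\rho)-\min\{V^q(\rho):\ q\text{ is $\kappa$-admissible}\}.
\]
We write $\Phi^\pi$ when the policy needs to be named.
\end{definition}

The minimization can be avoided. For each $s$, let $q_s^\kappa$ attain
$\ell(p_s,\kappa/n_s;V)$, and put
\[
g_\kappa(s)=\gamma(p_s-q_s^\kappa)V\ge0,\qquad
\Psi(\kappa)=\rho(I-\gamma q^\kappa)^{-1}g_\kappa .
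\]

\begin{proposition}\label{prop:phi}
For every chain, every $\kappa>0$ and every $\lambda\ge1$,
\begin{equation}\label{eq:doubling}
\Psi(\kappa)\le\Phi(\kappa)\le\Phi(\lambda\kappa)\le104\,\lambda\,\Psi(\kappa).
\end{equation}
Moreover, with the minimum read as $p_sV$ when $n_s=0$,
\begin{equation}\label{eq:explicit}
\Phi(\kappa)\le\frac{104\gamma}{1-\gamma}\sum_s d(s)
\min\Bigg\{p_sV,\ \sqrt{\frac{8\kappa\Var_{p_s}(V)}{n_s}}+\frac{2\kappa\,p_sV}{n_s}\Bigg\}.
\end{equation}
\end{proposition}

\paragraph{Goal.}
A single-policy guarantee takes the same value on all problems that share an optimal chain.
Its benchmark is therefore the minimax risk over those problems. To define it, assume that
the chain has a terminal state $\dagger$, with $p_\dagger=e_\dagger$ and $r_\dagger=0$. This
state need not be reachable, so it can be added to any chain without changing $\Phi$. The
value of $\mu_\dagger$ does not affect $\Phi$, and we leave it unspecified.

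\begin{definition}[Risk of an instance]\label{def:risk}
Let $\mathfrak M(\cC)$ be the class of problems with $A$ actions in which some optimal
deterministic policy has chain $\cC$. The risk $\cR(\cC)$ is the infimum of those
$\varepsilon$ for which some estimator has loss at most $\varepsilon$ with probability at
least $0.9$ on every problem in $\mathfrak M(\cC)$. The estimator may depend on $\cC$
and $\rho$.
\end{definition}

\subsection{Algorithm: value iteration with a quantile of means}\label{sec:alg}

We replace the Bernstein penalty of VI-LCB by the quantile-of-means estimator of
\citet{cassel2026}. Set
\[
L=\log\frac{3\min\{SA,N\}}{\delta},\qquad J=\lceil4L\rceil .
\]
Let $N(s,a)$ be the number of samples from $(s,a)$. Cut the first of them, in order, into
$26J$ batches of size $b=\lfloor N(s,a)/(26J)\rfloor$. For $W\ge0$, let $\hl_{s,a}(W)$ be the
$J$-th smallest of the numbers
\[
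\frac1{b+1}\sum_{i\in\text{batch}}W(s_i'),
\]
so that $\hl_{s,a}=0$ when $b=0$. Define
\[
\hT(W)(s)=\max_a\{r(s,a)+\gamma\hl_{s,a}(W)\}.
\]
\textbf{The algorithm} computes $\hV_\tau=\hT^{\tau}(0)$ for a prescribed number $\tau$ of
iterations. It returns a policy $\hpi$ attaining the maximum in $\hT(\hV_\tau)$.

Each $\hl_{s,a}$ is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$. Hence $\hT$ is a
monotone $\gamma$-contraction, and its fixed point $\hV$ satisfies
\begin{equation}\label{eq:vi}
0\le\hV-\hV_\tau\le\gamma^\tau/(1-\gamma).
\end{equation}

\subsection{Performance guarantees}

\begin{theorem}\label{thm:upper}
Consider any problem, any $N\ge1$ and any $\delta\in(0,1)$. With probability at least
$1-\delta$, the algorithm satisfies
\[
V^\pi(\rho)-V^{\hpi}(\rho)\le\Phi^\pi(2080L)+\frac{\gamma^\tau}{(1-\gamma)^2}
\]
simultaneously for all deterministic policies $\pi$ and all $\rho$.
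\end{theorem}

The last term is optimization error and tends to zero as $\tau$ grows. The proof is in
Section~\ref{sec:upper}. The next theorem, proved in Appendix~\ref{app:lower}, gives the
converse for each chain.

\begin{theorem}\label{thm:lower}
Consider any $N$, $\gamma$, $\rho$ and any chain $\cC$ with a terminal state such that
\begin{equation}\label{eq:room}
A\sum_{s\ne\dagger}\mu_s\le1 .
\end{equation}
For every estimator there is a problem in $\mathfrak M(\cC)$ on which
\[
\PP\big\{V^\star(\rho)-V^{\hpi}(\rho)\ge10^{-5}\,\Phi(\log A)\big\}\ge1/5.
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:room} says that every action could be sampled as often as the optimal
one. Some condition is needed, since pure expert data can simply be imitated. If
\eqref{eq:room} holds with some $A'\in[2,A]$ in place of $A$, the proof gives $\Phi(\log A')$,
by leaving $A-A'$ actions unsampled. Halving $\mu$ always permits $A'=2$, and changes $\Phi$
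by at most a constant factor.
\end{remark}

We now compare with \eqref{eq:li}. Let $\pi^\star$ be an optimal deterministic policy with
occupancy $d^\star$, and let $w(s)=d^\star(s)/\db(s,\pi^\star(s))$, with $0/0=0$. For
$\nu\ge1$ put
\[
\Cclip=\max_s\frac{\min\{d^\star(s),1/S\}}{\db(s,\pi^\star(s))},\qquad
\Gamma=\sum_sw(s),\qquad C_\nu=\Big(\sum_sd^\star(s)w(s)^\nu\Big)^{1/\nu}.
\]

\begin{corollary}\label{cor:upper}
Let $0<\varepsilon\le\frac1{1-\gamma}$ and $\gamma^\tau\le(1-\gamma)^2\varepsilon/2$. There is
a universal constant $c_1$ such that the algorithm has loss at most $\varepsilon$ with
probability at least $1-\delta$ under either of the conditions
\[
\text{\rm(a)}\quad N\ge\frac{c_1\Gamma\,\|V^\star\|_\infty V^\star(\rho)\,L}{(1-\gamma)\varepsilon^2},
\qquad\qquad
\text{\rm(b)}\quad N\ge\frac{c_1SC_\nu L}{(1-\gamma)^{3+1/\nu}\varepsilon^2}.
\]
\end{corollary}

\begin{corollary}\label{cor:lower}
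There is a universal constant $c_2>0$ with the following property. Let $S\ge3$,
$\gamma\ge\frac12$, $\nu\ge1$, $C\ge6$ and $\varepsilon\le\frac{c_2}{1-\gamma}$. If
$N\le c_2SC(1-\gamma)^{-3-1/\nu}\varepsilon^{-2}$, then every estimator has loss above
$\varepsilon$ with probability at least $1/5$ on some problem with $S$ states, two actions
and $C_\nu\le2C$.
\end{corollary}

\paragraph{Implications.}
\begin{itemize}
\item \emph{Optimality on each instance.} Under \eqref{eq:room}, the two theorems and
\eqref{eq:doubling} give, for every $N$,
\begin{equation}\label{eq:main}
\Phi(\log A)\ \lesssim\ \cR(\cC)\ \lesssim\ \Phi(\log(SA))\ \lesssim\
\frac{\log(SA)}{\log A}\,\Phi(\log A).
\end{equation}
The upper bound is attained without knowledge of $\cC$ or $\rho$. The ratio does not depend
on $N$, $\gamma$ or the coverage, and it is $O(1)$ when $S\le A^{O(1)}$.

\item \emph{The worst-case rate follows.} Since $w(s)\le\Cclip(1+Sd^\star(s))$, we have
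$\Gamma\le2S\Cclip$. Also $V^\star\le\frac1{1-\gamma}$ and $L\le\log(3N/\delta)$. So
\eqref{eq:li} implies condition (a) in the range $\gamma\ge\frac12$ of \citet{li2024}. When
the optimal values are of order one, (a) saves a factor $(1-\gamma)^{-2}$.

\item \emph{Weaker coverage.} The cubic dependence on the horizon survives with only a
moment of order $\max\{1,\log\frac1{1-\gamma}\}$. Under $\chi^2$-type coverage ($\nu=1$) the
correct dependence is quartic.

\item \emph{The penalty has to change.} If $N\le\frac1{1-\gamma}$, every penalty of VI-LCB
exceeds $1$, so all its iterates are zero. Yet if the optimal policy terminates within two
steps and has coverage of constant order, \eqref{eq:explicit} gives
$\Phi(L)\lesssim\sqrt{L/N}$ for every $\gamma$.
\end{itemize}

\section{Algorithm and theory: episodic finite-horizon MDPs}

Number the states so that $\dagger$ comes last. Call a problem or chain \emph{acyclic} if
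$\dagger$ is absorbing with zero reward and every transition from another state leads to a
later state. We keep the model of independent transitions.

An MDP with horizon $H$ and step-dependent kernels is acyclic on the pairs $(s,h)$. Using the
rewards $\gamma^{H-h}r_h$ multiplies all its undiscounted values from step $1$, and its
modulus, by the same number $\gamma^{H-1}$. Hence the results of this section apply to such
MDPs. Let $\cR^{\mathsf{ac}}(\cC)$ be the risk of Definition~\ref{def:risk} restricted to
acyclic problems.

\begin{theorem}\label{thm:acyclic}
For every acyclic chain satisfying \eqref{eq:room}, and all $N$, $\gamma$ and $\rho$,
\[
10^{-5}\,\Phi(\log A)\le\cR^{\mathsf{ac}}(\cC)\le10^6\,\Phi(\log A).
\]
\end{theorem}

The estimator behind the upper bound picks, at each state, the action whose observed
next-state values have the largest shifted geometric mean (Section~\ref{sec:acyclic}). It uses
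knowledge of $\cC$. That knowledge is necessary, as we prove in Appendix~\ref{app:adapt}.

\begin{theorem}\label{thm:adapt}
Let $M\ge16$, $A\ge2$ and $N\ge2AM^2\log M$. There are $M$ acyclic problems with $S=2M+1$
states whose optimal chains satisfy \eqref{eq:room} and have positive modulus, with the
following property. Every estimator has, on one of them,
\[
\PP\Big\{V^\star(\rho)-V^{\hpi}(\rho)\ge\frac{\log M}{32\log A}\,\Phi^{\pi^\star}(\log A)\Big\}\ge\frac14.
\]
\end{theorem}

Thus, over acyclic chains satisfying \eqref{eq:room}, the best ratio to
$\cR^{\mathsf{ac}}(\cC)$ that a single estimator can guarantee is of order $\log(SA)/\log A$.
The algorithm of Section~\ref{sec:alg} achieves it.

\section{Related works}

\paragraph{Offline RL.}
The closest results are those of \citet{li2024} and \citet{yin2021} discussed above.
\citet{zurek2025} prove single-policy bounds in terms of the bias span for average-reward
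MDPs. For bandits, \citet{xiao2021} show that no algorithm is instance optimal in the sense
used for online bandits, and justify pessimism by a weighted minimax criterion.
\citet{lms2022} prove adaptive minimax optimality of pessimism in linear contextual bandits.
Definition~\ref{def:risk} is in the spirit of these two works.

\paragraph{Moduli and robust MDPs.}
Expressing minimax risk through a Hellinger modulus is due to \citet{donoho1991}. Our modulus
is the value gap of a rectangular robust MDP \citep{iyengar2005,nilim2005}. Robust MDPs have
served as offline RL algorithms, for example in \citet{panaganti2023}. Here the robust MDP is
centered at the true model and measures the difficulty of the instance.

\paragraph{Techniques.}
The quantile-of-means estimator and its one-sided validity come from \citet{cassel2026}, who
build on \citet{cassel2024} and study online learning. Our pessimism argument uses the
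leave-one-out MDPs of \citet{agarwal2020}, as did \citet{li2024}. It avoids a covering net by
a one-sided form of the Bellman residual bracketing of \citet{zurek2026}. The ingredients we
believe to be new are the harmonic-mean comparison (Lemma~\ref{lem:key}) and the coupling that
turns it into a lower bound for an arbitrary chain.

\section{Analysis: discounted infinite-horizon MDPs}

\subsection{Preliminary facts}

The map $W\mapsto(r_s+\gamma\ell(p_s,\kappa/n_s;W))_s$ is a monotone $\gamma$-contraction on
nonnegative vectors. Its fixed point $W_\kappa$ equals $V^q$ for the row-wise minimizer $q$,
and lies below $V^q$ for every $\kappa$-admissible $q$. Hence
\begin{equation}\label{eq:robust}
\Phi(\kappa)=V(\rho)-W_\kappa(\rho).
\end{equation}
For any substochastic $q$ we also have the identity
\begin{equation}\label{eq:diff}
V-V^q=(I-\gamma q)^{-1}\gamma(p-q)V.
\end{equation}
We use four one-step facts. Let $p$ be a distribution, $q\in\cB(p,\alpha)$ and $u=\sqrt{q/p}$.
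\begin{itemize}
\item[(F1)] $\E_p(1-u)^2\le2\alpha$. Indeed, $\E_pu^2\le1$ and $\E_pu\ge1-\alpha$.
\item[(F2)] $(p-q)V\le\sqrt{8\alpha\Var_p(V)}+2\alpha\,pV$. Indeed, $1-u^2\le2(1-u)$ and $V\ge0$
give $(p-q)V\le2\E_p[(1-u)(V-pV)]+2(1-\E_pu)\,pV$. Now use Cauchy--Schwarz and (F1).
\item[(F3)] $g_{\lambda\kappa}\le\lambda g_\kappa$ for $\lambda\ge1$. Indeed,
$p+(q-p)/\lambda\in\cB(p,\alpha/\lambda)$ by concavity of the square root.
\item[(F4)] $(1-x)\ell(p,\alpha;W)\ge\ell(p,\alpha+x;W)$ for $x\in[0,1]$. Indeed,
$(1-x)q\in\cB(p,\alpha+x)$.
\end{itemize}

\subsection{A comparison lemma and the proof of Proposition~\ref{prop:phi}}

Let $(s_t)_{t\ge0}$ follow $p$ with $s_0\sim\rho$. The \emph{likelihood ratio} of an admissible
$q$ is
\[
Z_t=\prod_{i<t}\frac{q_{s_i}(s_{i+1})}{p_{s_i}(s_{i+1})}.
\]
It satisfies $\E\sum_t\gamma^tZ_tf(s_t)=\rho(I-\gamma q)^{-1}f$ for every $f$. The next lemma
says that the paths shared by several perturbed chains still carry a constant fraction of the
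modulus.

\begin{lemma}\label{lem:key}
Let $q^1,\dots,q^k$ be $\kappa$-admissible with $q^jV\le pV$, and let $Z^1,\dots,Z^k$ be their
likelihood ratios. For every $\lambda\ge1$,
\[
\Phi(\lambda\kappa)\le13(\lambda+k)(k+1)^2\;
\E\sum_{t\ge0}\gamma^t\Big(\min_{1\le j\le k}Z^j_t\Big)g_\kappa(s_t).
\]
\end{lemma}

\begin{proof}
Let $q^0$ attain $\Phi(\lambda\kappa)$, with likelihood ratio $Z^0$. Define the harmonic mean
\[
Y_t=(k+1)\Big/\sum_{j=0}^k\frac1{Z_t^j},
\]
taken to be $0$ if some $Z_t^j=0$. Then $Y_0=1$, $Y_t\le\frac1{k+1}\sum_{j=0}^kZ_t^j$ and
$Y_t\le(k+1)\min_{j\ge1}Z_t^j$.

\emph{Step 1: $Y$ loses a fraction of the modulus.} By \eqref{eq:diff}, $V^{q^j}\le V$ for
$j\ge1$. Therefore
\[
\E\sum_t\gamma^tY_tr_{s_t}\le\frac1{k+1}\sum_{j=0}^kV^{q^j}(\rho)
\le V(\rho)-\frac{\Phi(\lambda\kappa)}{k+1}.
\]
Telescope $\gamma^t\E[Y_tV(s_t)]$, using $\E Y_t\le1$ and $V=r+\gamma pV$. This gives
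\begin{equation}\label{eq:tele}
\frac{\Phi(\lambda\kappa)}{k+1}\le V(\rho)-\E\sum_t\gamma^tY_tr_{s_t}
=\E\sum_t\gamma^{t+1}(Y_t-Y_{t+1})V(s_{t+1}).
\end{equation}

\emph{Step 2: each step of $Y$ stays in a Hellinger ball.} Condition on $s_0,\dots,s_t=s$. If
$Y_t=0$ then $Y_{t+1}=0$. Otherwise $Y_{t+1}=Y_t\,y(s_{t+1})$, where
\[
y=\Big(\sum_{j=0}^k\omega_ju_j^{-2}\Big)^{-1},\qquad u_j=\sqrt{q_s^j/p_s},\qquad
\omega_j=\frac{Y_t}{(k+1)Z_t^j},\qquad\sum_j\omega_j=1.
\]
We claim that the measure $y\,p_s$ lies in $\cB(p_s,13(\lambda+k)\alpha)$, where
$\alpha=\kappa/n_s$. Its mass is at most one because $y\le\sum_j\omega_ju_j^2$. Next, with
$x=\max_j|u_j-1|$, we have pointwise
\begin{equation}\label{eq:point}
\sqrt y\ge\sum_j\omega_ju_j-6x^2.
\end{equation}
If $x\ge\frac12$, the right side is at most $1+x-6x^2\le0$. If $x<\frac12$, the inequality
$v^{-1/2}\ge(3-v)/2$ gives $\sqrt y\ge\sum_j\omega_j(3-u_j^{-2})/2$, and for $u\ge\frac12$,
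\[
\frac{3-u^{-2}}2=u-(u-1)^2\,\frac{2u+1}{2u^2}\ge u-4(u-1)^2.
\]
This proves \eqref{eq:point}. Since $x^2\le\sum_j(u_j-1)^2$, (F1) yields
$\E_{p_s}\sqrt y\ge1-\lambda\alpha-12(\lambda+k)\alpha$, which proves the claim.

\emph{Step 3: conclusion.} By the claim and (F3),
\[
\gamma\,\E\big[(Y_t-Y_{t+1})V(s_{t+1})\mid s_0,\dots,s_t\big]
\le Y_t\,g_{13(\lambda+k)\kappa}(s_t)\le13(\lambda+k)\,Y_t\,g_\kappa(s_t).
\]
Insert this in \eqref{eq:tele} and use $Y_t\le(k+1)\min_{j\ge1}Z_t^j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
By \eqref{eq:diff}, $\Psi(\kappa)=V(\rho)-V^{q^\kappa}(\rho)\le\Phi(\kappa)$, and $\Phi$ is
nondecreasing. Lemma~\ref{lem:key} with $k=1$ and $q^1=q^\kappa$ gives
$\Phi(\lambda\kappa)\le52(\lambda+1)\Psi(\kappa)$. This proves \eqref{eq:doubling}. With
$q^1=p$ and $\lambda=1$, the lemma gives
$\Phi(\kappa)\le\frac{104}{1-\gamma}\sum_sd(s)g_\kappa(s)$. Then \eqref{eq:explicit} follows
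from (F2) and $g_\kappa(s)\le\gamma p_sV$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The following lemma is proved in Appendix~\ref{app:qom}.

\begin{lemma}\label{lem:qom}
Condition on $(s_i,a_i)_{i\le N}$. Fix a pair $(s,a)$ with batch size $b$, and a vector $W\ge0$
independent of the next states recorded at that pair. Then:
\begin{enumerate}
\item[\rm(a)] $\hl_{s,a}(W)\le P_{s,a}W$ with probability at least $1-e^{-L}$, and surely if $b=0$;
\item[\rm(b)] if $b\ge1$, then $\hl_{s,a}(W)\ge\ell(P_{s,a},4/b;W)$ with probability at least $1-e^{-L}$.
\end{enumerate}
\end{lemma}

\paragraph{Step 1: $\hV$ is pessimistic.}
Put $\eta=\gamma^\tau/(1-\gamma)$, condition on $(s_i,a_i)_{i\le N}$ and fix $(s,a)$. For
$u\ge0$, let $W^u\ge0$ be the unique solution of
\[
W(s)=u,\qquad W(x)=\hT(W)(x)\quad\text{for }x\ne s.
\]
This family does not use the next states recorded at $s$. By contraction,
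$\|W^u-W^{u'}\|_\infty\le|u-u'|$ and $W^{\hV(s)}=\hV$. Define
\[
f(u)=r(s,a)+\eta+\gamma P_{s,a}W^u-u,\qquad
\widehat f(u)=r(s,a)+\eta+\gamma\hl_{s,a}(W^u)-u.
\]
Both functions are continuous and decrease at rate at least $1-\gamma$. Since $f(0)\ge0$, $f$
has a unique root $u^\star\ge0$. This root is independent of the next states recorded at $s$.

By Lemma~\ref{lem:qom}(a), $\widehat f(u^\star)\le f(u^\star)=0$ except with probability
$e^{-L}$. At most $\min\{SA,N\}$ pairs have $b\ge1$. So this holds for all pairs except with
probability $\delta/3$.

Now take $a=\hpi(s)$. By monotonicity and \eqref{eq:vi},
\[
r(s,a)+\gamma\hl_{s,a}(\hV)\ge r(s,a)+\gamma\hl_{s,a}(\hV_\tau)=\hV_{\tau+1}(s)\ge\hV(s)-\eta.
\]
Thus $\widehat f(\hV(s))\ge0\ge\widehat f(u^\star)$. It follows that $\hV(s)\le u^\star$, and
hence $f(\hV(s))\ge0$. In other words,
$\hV(s)\le r(s,\hpi(s))+\eta+\gamma P_{s,\hpi(s)}\hV$ for all $s$. Iterating gives
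\begin{equation}\label{eq:pess}
V^{\hpi}\ge\hV-\eta/(1-\gamma).
\end{equation}

\paragraph{Step 2: $\hV$ dominates the robust value.}
Put $\kappa=2080L$ and $n(s,a)=N\db(s,a)$. Let $W^\star$ be the solution of
\[
W(s)=\max_a\big\{r(s,a)+\gamma\,\ell\big(P_{s,a},\kappa/n(s,a);W\big)\big\}.
\]
It is deterministic, and it dominates the vector $W_\kappa$ of every deterministic policy. We
show that, except with probability $2\delta/3$,
\begin{equation}\label{eq:acc}
\hl_{s,a}(W^\star)\ge\ell\big(P_{s,a},\kappa/n(s,a);W^\star\big)\quad\text{for all }(s,a).
\end{equation}
If $n(s,a)\le\kappa$, the right side is zero. There are at most $\min\{SA,N\}$ other pairs. For
each of them, the Chernoff bound gives $N(s,a)\ge n(s,a)/2$ except with probability
$e^{-n(s,a)/8}\le e^{-L}$. Since $26J\le130L$, we then have $b\ge n(s,a)/(520L)$, that is,
$4/b\le\kappa/n(s,a)$. Lemma~\ref{lem:qom}(b) and a union bound give \eqref{eq:acc}.

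By \eqref{eq:acc}, $\hT(W^\star)\ge W^\star$, and so $\hV\ge W^\star$. Together with
\eqref{eq:pess} and \eqref{eq:robust}, this proves the theorem. \qed

\section{Analysis: episodic finite-horizon MDPs}\label{sec:acyclic}

We prove Theorem~\ref{thm:acyclic}. The problems built in Appendix~\ref{app:lower} are acyclic
when $\cC$ is, which gives the lower bound. For the upper bound, put $\kappa=260\log A$ and
$W=W_\kappa$. The estimator can compute $W$ from $\cC$.

\paragraph{Step 1: the estimator.}
Draw $\widetilde N\sim\mathsf{Poisson}(N/20)$ and use the first $\widetilde N$ samples. This is
possible except with probability $1/20$, so we analyze the rule as if it were always possible.
The data at different states are then independent.

At a state $s$ with $n_s\le\kappa$, or at $\dagger$, choose any action with reward $r_s$. At any
other state let $b=\lceil n_s/40\rceil$. Call an action \emph{eligible} if its reward is $r_s$
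and it has at least $b$ samples. With $x_{a,1},\dots,x_{a,b}$ its first $b$ next states, choose
the eligible action $\widehat a$ that maximizes
\[
G_a=\prod_{i=1}^b\big(W(x_{a,i})+\zeta\big)^{1/b}.
\]
The shift $\zeta>0$ is fixed in Step 2. If no action is eligible, choose any action with
reward $r_s$.

\paragraph{Step 2: a Bellman inequality in expectation.}
We claim that
\begin{equation}\label{eq:onestate}
\E[P_{s,\widehat a}W]\ge\ell(p_s,\kappa/n_s;W).
\end{equation}
We may assume that the right side is positive, so $n_s>\kappa$. The optimal action has a
$\mathsf{Poisson}(n_s/20)$ count. It is therefore eligible except with probability
$e^{-n_s/160}\le160/n_s$. Condition on counts for which it is eligible, and put
$\beta=(\log A)/b$.

For each eligible $a$ we have $\E[(G_a/(P_{s,a}W+\zeta))^b]=1$. Bounding a maximum by a sum and
applying Jensen's inequality gives
$\E\log\frac{G_{\widehat a}}{P_{s,\widehat a}W+\zeta}\le\beta$. Also
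$\E\log G_{\widehat a}\ge p_s\log(W+\zeta)$, by comparison with the optimal action. A second
use of Jensen's inequality gives
\[
\E[P_{s,\widehat a}W]\ge F(\zeta),\qquad F(\zeta)=\exp\big(p_s\log(W+\zeta)-\beta\big)-\zeta.
\]

To choose $\zeta$, let $m=\ell(p_s,\beta/2;W)>0$ and $z_\zeta=(F(\zeta)+\zeta)/(W+\zeta)$. Then
$p_s\log z_\zeta=-\beta$, so $p_s\sqrt{z_\zeta}\ge e^{-\beta/2}\ge1-\beta/2$. Hence, whenever
$p_sz_\zeta\le1$, the measure $z_\zeta p_s$ lies in $\cB(p_s,\beta/2)$, and
\[
m\le p_s(z_\zeta W)=F(\zeta)+\zeta(1-p_sz_\zeta).
\]
The function $\zeta\mapsto p_sz_\zeta$ is continuous and tends to $e^{-\beta}<1$ as
$\zeta\to\infty$. If it equals $1$ at some $\zeta>0$, choose that $\zeta$. Otherwise it is
always below $1$, and we choose $\zeta=m/n_s$. In both cases $F(\zeta)\ge(1-1/n_s)m$.

Removing the conditioning gives $\E[P_{s,\widehat a}W]\ge(1-161/n_s)m$. Since
$\beta/2+161/n_s\le(20\log A+161)/n_s\le\kappa/n_s$, fact (F4) proves \eqref{eq:onestate}.

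\paragraph{Step 3: backward induction.}
At states later than $s$, the value $V^{\hpi}$ depends only on data from states later than $s$.
It is thus independent of $\hpi(s)$. If $\E V^{\hpi}\ge W$ at those states, then
\eqref{eq:onestate} gives
\[
\E V^{\hpi}(s)=r_s+\gamma\,\E[P_{s,\hpi(s)}]\,\E[V^{\hpi}]\ge r_s+\gamma\ell(p_s,\kappa/n_s;W)=W(s).
\]
By induction and \eqref{eq:robust}, the expected loss is at most $\Phi(\kappa)$. The loss is
nonnegative, so it exceeds $20\Phi(\kappa)$ with probability at most $1/20$. Finally,
$20\Phi(260\log A)\le10^6\Phi(\log A)$ by \eqref{eq:doubling}. \qed

\section{Discussion}

The modulus $\Phi$ determines, at every sample size, what can be guaranteed from the optimal
policy's own dynamics and coverage. Three limitations remain. First, for chains with cycles and
$S$ superpolynomial in $A$, we locate $\cR(\cC)$ only within the factor in \eqref{eq:main}.
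Second, the benchmark is a worst case over the other actions. It does not reflect large action
gaps, and \eqref{eq:room} excludes near-expert data. Third, we treat independent transitions
and not trajectories. We have not tried to optimize the numerical constants.

\appendix

\section{Proof of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:qom}}\label{app:qom}

Write $p=P_{s,a}$.

(a) The claim is trivial if $b=0$ or $pW=0$. Otherwise we use the inequality of
\citet[Theorem 1]{feige2006}: independent nonnegative variables $X_1,\dots,X_b$ of mean one
satisfy $\PP\{\sum_iX_i<b+1\}\ge1/13$. So each batch value is at most $pW$ with probability at
least $1/13$. The expected number of such batches is at least $2J$. By the Chernoff bound,
fewer than $J$ occur with probability at most $e^{-J/4}\le e^{-L}$.

(b) Let $m=\ell(p,3/b;W)$, let $\widehat p$ be the empirical distribution of one batch, and let
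$E=\{\widehat pW<m\}$. We bound $\PP(E)$ by the argument of \citet{csiszar1984}. Suppose
$\PP(E)>0$. Given $E$, each sample of the batch has law $q=\E[\widehat p\mid E]$, and $qW<m$.
Hence $\sum_x\sqrt{p(x)q(x)}<1-3/b$. By superadditivity of relative entropy against a product
measure, and Jensen's inequality,
\[
\log\frac1{\PP(E)}=\KL\big(\PP(\cdot\mid E)\,\|\,p^{\otimes b}\big)\ge b\,\KL(q\|p)
\ge-2b\log\sum_x\sqrt{p(x)q(x)}\ge6.
\]
Outside $E$, the batch value is at least $\frac b{b+1}m\ge\ell(p,4/b;W)$, by (F4). So (b) fails
only if $E$ occurs in at least $J$ batches. This has probability at most
$\binom{26J}{J}e^{-6J}\le(26e^{-5})^J\le e^{-L}$. \qed

\subsection{Proof of Corollary~\ref{cor:upper}}

Consider the chain of $\pi^\star$. All sums run over states with $d(s)>0$. Put
$H_\gamma=\frac1{1-\gamma}$, $B=\|V\|_\infty$ and $\sigma_s^2=\gamma^2\Var_{p_s}(V)$. Since
$\gamma p_sV=V(s)-r_s$, we have $\sigma_s^2\le\gamma p_sV^2-V(s)^2+2Br_s$. Using
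$H_\gamma d(I-\gamma p)=\rho$, we obtain
\begin{equation}\label{eq:totalvar}
H_\gamma\sum_sd(s)\sigma_s^2\le2BV(\rho)\le2H_\gamma^2.
\end{equation}
Since $n_s=Nd(s)/w(s)$, \eqref{eq:explicit} gives $\Phi(2080L)\lesssim T_1+T_2$, where
\[
T_1=H_\gamma\sqrt{\frac LN}\sum_s\sqrt{d(s)w(s)}\,\sigma_s,\qquad
T_2=H_\gamma B\sum_sd(s)\min\Big\{1,\frac{Lw(s)}{Nd(s)}\Big\}.
\]

(a) Put $x=H_\gamma B\Gamma L/N$. Cauchy--Schwarz and \eqref{eq:totalvar} give
$T_1\le\sqrt{2xV(\rho)}$, and clearly $T_2\le x$. Since also $\Phi\le V(\rho)$, we get
$\Phi(2080L)\lesssim\sqrt{xV(\rho)}\le\varepsilon/\sqrt{c_1}$.

(b) Put $\varepsilon_0^2=SC_\nu LH_\gamma^{3+1/\nu}/N$, so that
$\varepsilon_0\le\varepsilon/\sqrt{c_1}\le H_\gamma$. By H\"older's inequality,
$\sigma_s\le H_\gamma$ and \eqref{eq:totalvar},
\[
\sum_sd(s)\sigma_s^2w(s)\le\Big(\sum_sd(s)\sigma_s^2w(s)^\nu\Big)^{1/\nu}
\Big(\sum_sd(s)\sigma_s^2\Big)^{1-1/\nu}\le2C_\nu H_\gamma^{1+1/\nu}.
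\]
Cauchy--Schwarz then gives $T_1\le\sqrt2\,\varepsilon_0$. Next let $t=\nu/(\nu+1)\ge\frac12$.
By $\min\{1,y\}\le y^t$ and H\"older's inequality,
\[
T_2\le H_\gamma^2\Big(\frac LN\Big)^t\sum_s\big(d(s)w(s)^\nu\big)^{1-t}
\le H_\gamma^2\Big(\frac{SC_\nu L}N\Big)^t
=H_\gamma\Big(\frac{\varepsilon_0}{H_\gamma}\Big)^{2t}\le\varepsilon_0.
\]
In both cases $\Phi(2080L)\le\varepsilon/2$ when $c_1$ is large, and Theorem~\ref{thm:upper}
applies. \qed

\section{Proof of minimax lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction of the hard problems.}
Let $\kappa=\frac1{32}\log A$ and $m=\lfloor A/2\rfloor$. Define the decoy rows
\[
\widetilde q_s=\bar q_s+(1-|\bar q_s|)\,e_\dagger,\qquad\text{where }\bar q_s=\tfrac12(p_s+q_s^\kappa).
\]
For $\theta\in\{1,\dots,2m\}^{\cS}$, action $\theta_s$ at state $s$ has row $p_s$, and every
other action has row $\widetilde q_s$. All actions at $s$ have reward $r_s$. Set
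$\db(s,a)=\mu_s$ for $s\ne\dagger$, and spread the remaining mass evenly over the actions at
$\dagger$. This is possible by \eqref{eq:room}.

Since $V(\dagger)=0$, we have $\gamma(p_s-\widetilde q_s)V=g_\kappa(s)/2\ge0$. So $V$ solves the
Bellman optimality equation, the policy $s\mapsto\theta_s$ is optimal, and the problem lies in
$\mathfrak M(\cC)$.

For a policy $\pi$ put $\beta_s=1-\pi(\theta_s\mid s)$. The value of $\pi$ is $V^q$ with
$q_s=p_s+\frac{\beta_s}2(q_s^\kappa-p_s)$. This $q$ is $\kappa$-admissible and satisfies
$qV\le pV$. If $Z$ is its likelihood ratio, \eqref{eq:diff} gives
\begin{equation}\label{eq:loss}
V^\star(\rho)-V^\pi(\rho)=\frac12\,\E\sum_t\gamma^tZ_t\,\beta_{s_t}\,g_\kappa(s_t).
\end{equation}

\paragraph{Step 1: Poissonization.}
Draw $\theta$ uniformly, and draw $\widetilde N\sim\mathsf{Poisson}(4N)$ samples. Run the
estimator on the first $N$ of them, with an arbitrary output if $\widetilde N<N$. That event has
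probability at most
\[
4^{N-1}\,\E\,4^{-\widetilde N}=4^{N-1}e^{-3N}\le e^{-3}<1/20.
\]
The counts $X(s,a,s')$ are independent Poisson variables given $\theta$. The output is a
function of $X$ and an independent seed, which includes a random ordering of the samples.
Writing $X_s=X(s,\cdot,\cdot)$, the pairs $(X_s,\theta_s)$ are independent across states. It
suffices to prove the bound with probability $1/4$ in this model.

\paragraph{Step 2: each state is ambiguous.}
Let $Q_1$ and $Q_2$ be the laws of $X_s$ given $\theta_s\le m$ and given $\theta_s>m$. We claim
that $\mathsf{TV}(Q_1,Q_2)\le\frac12$. This is clear if $s=\dagger$ or $n_s=0$. Otherwise,
dropping the index $s$,
\[
\chi^2:=\sum_x\frac{(p-\widetilde q)^2}{\widetilde q}
\le\sum_x\frac{(p-\bar q)^2}{\bar q}+(1-|\bar q|)
\le\sum_x\big(\sqrt p-\sqrt{q^\kappa}\big)^2+(1-|q^\kappa|)\le\frac{2\kappa}{n_s}.
\]
The first inequality is Cauchy--Schwarz at the coordinate $\dagger$. The second uses
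$(\sqrt p+\sqrt{q^\kappa})^2\le2(p+q^\kappa)$.

Take as reference the law of $X_s$ when all actions are decoys. Let $\Lambda_a$ be the density
of the law given $\theta_s=a$. It depends only on the counts of action $a$. Under the reference
law the $\Lambda_a$ are therefore independent, with mean one and
\[
\E\Lambda_a^2=e^{4n_s\chi^2}\le A^{1/4}\le1+\frac{A-1}4\le1+\frac m2.
\]
Consequently,
\[
\mathsf{TV}(Q_1,Q_2)=\frac1{2m}\,\E\Big|\sum_{a\le m}\Lambda_a-\sum_{m<a\le2m}\Lambda_a\Big|
\le\frac1{2m}\sqrt{2m\cdot\frac m2}=\frac12.
\]

\paragraph{Step 3: a coupling of four copies.}
Given $X_s$, let $h$ be the posterior probability that $\theta_s\le m$. Two draws
$\theta_s,\theta_s'$ from the posterior can be coupled to fall in different halves with
probability $2\min\{h,1-h\}$. The mean of this quantity is $1-\mathsf{TV}(Q_1,Q_2)\ge\frac12$.
So the triple $(X_s,\theta_s,\theta_s')$ has $\theta_s\ne\theta_s'$ with probability at least
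$\frac12$. Two copies of the triple can then be coupled so that, almost surely, at least one of
them has unequal labels.

Do this independently at all states. We obtain four pairs $(X^j,\theta^j)$, $j=1,\dots,4$, each
distributed as $(X,\theta)$, such that
\[
X^1=X^2,\qquad X^3=X^4,\qquad
\text{and for every }s:\quad\theta_s^1\ne\theta_s^2\ \text{ or }\ \theta_s^3\ne\theta_s^4.
\]
Run the estimator on all four with the same seed. The outputs satisfy $\pi^1=\pi^2$ and
$\pi^3=\pi^4$. Hence the numbers $\beta_s^j=1-\pi^j(\theta_s^j\mid s)$ satisfy
$\sum_j\beta_s^j\ge1$ at every state.

\paragraph{Step 4: putting the pieces together.}
Fix a realization of the coupling. By \eqref{eq:loss} and Lemma~\ref{lem:key} with $k=4$ and
$\lambda=32$, the four losses sum to at least
\[
\frac12\,\E\sum_t\gamma^t\Big(\min_jZ_t^j\Big)g_\kappa(s_t)
\ge\frac{\Phi(\log A)}{2\cdot13\cdot36\cdot25}=\frac{\Phi(\log A)}{23400}.
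\]
So, almost surely, one of them is at least $10^{-5}\Phi(\log A)$. The four losses have the same
distribution, so each is this large with probability at least $1/4$. Step 1 leaves probability
$1/5$ on average over $\theta$, and hence for some $\theta$. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

Put $H_\gamma=\frac1{1-\gamma}$. Let $\rho$ be uniform on $S-2$ initial states of reward zero.
Each moves with equal probability to $\dagger$ or to an absorbing state $G$ of reward one. Set
$\mu_G=1/6$, and $\mu_s=1/\big((S-2)CH_\gamma^{1+1/\nu}\big)$ at the initial states. Then
\eqref{eq:room} holds with $A=2$.

In the problems of Appendix~\ref{app:lower}, $w\le3$ at $G$ and $\dagger$. The initial states
have $w=CH_\gamma^{1/\nu}$ and total occupancy $1/H_\gamma$. Thus $C_\nu\le C+3\le2C$.

Moving mass $t\le\frac12$ from $G$ to $\dagger$ in an initial row leaves affinity
$\frac12(\sqrt{1-2t}+\sqrt{1+2t})\ge1-4t^2$. With $t=\frac12\min\{1,\sqrt{(\log2)/n_s}\}$ we get
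\[
\Phi(\log2)\ge\gamma H_\gamma t\gtrsim\min\Big\{H_\gamma,\ \sqrt{SCH_\gamma^{3+1/\nu}/N}\Big\}.
\]
For small $c_2$ this exceeds $10^5\varepsilon$, and Theorem~\ref{thm:lower} applies. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\paragraph{Construction of the hard problems.}
The states are $x_1,\dots,x_M,y_1,\dots,y_M,\dagger$, and $\rho=e_{x_1}$. State $y_i$ pays
$\gamma^{M-i}$ and leads to $\dagger$. All other rewards are zero. Put
\[
n=\frac N{2AM^2}\ge\log M,\qquad\xi=1-M^{-1/(2n)}\ge\frac{\log M}{4n}.
\]
At $x_i$, the action \emph{continue} leads to $x_{i+1}$, where $x_{M+1}=\dagger$. In problem
$\theta\in\{1,\dots,M\}$, the action \emph{stop} leads to $y_i$ with probability $1$ if
$i=\theta$ and $1-\xi$ if $i\ne\theta$, and otherwise to $\dagger$. Any further actions lead to
$\dagger$. Each continue action has $\db$-mass $1/(2AM)$, each stop action has mass
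$1/(2AM^2)$, and the remaining mass lies at $\dagger$. So \eqref{eq:room} holds.

\paragraph{The modulus.}
The optimal policy follows a deterministic path to $y_\theta$ and has value $\gamma^M$. Its
modulus is positive, since mass can be removed from the first step. A perturbation of radius
$\alpha$ keeps mass at least $1-2\alpha$ on a deterministic transition. The path has fewer than
$M$ steps of radius $\kappa/(Mn)$ and one of radius $\kappa/n$. Hence
$\Phi^{\pi^\star}(\kappa)\le4\gamma^M\kappa/n$.

\paragraph{The loss.}
Let $v_i$ be the probability that $\hpi$ stops at $x_i$. It is determined by $\hpi$ alone, and
$\sum_iv_i\le1$. The loss is at least $\gamma^M\xi(1-v_\theta)$.

Let $\PP_0$ be the law of the data when every stop action succeeds with probability $1-\xi$.
Then $\KL(\PP_\theta\|\PP_0)=n\log\frac1{1-\xi}=\frac12\log M$. The events $\{v_i>\frac12\}$ are
disjoint, so Fano's inequality gives
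\[
\frac1M\sum_\theta\PP_\theta\Big\{v_\theta>\frac12\Big\}\le\frac{\frac12\log M+\log2}{\log M}\le\frac34.
\]
For some $\theta$, with probability at least $1/4$, the loss is therefore at least
\[
\frac{\gamma^M\log M}{8n}\ge\frac{\log M}{32\log A}\,\Phi^{\pi^\star}(\log A).
\]
This completes the proof. \qed

\end{document}
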